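# A Short Proof that Order Statistics Preserve $T_c$-Concavity for $-1/2\le c\le 0$

Claude

*Autonomous unpublished manuscript*

Transformed density rejection can sample an order statistic directly, provided that its density is $T_c$-concave. Hörmann and Derflinger showed that this property passes from the density of an iid sample to every order statistic if $c=0$, and to the maximum and minimum if $-1/2\le c\le 0$. We obtain both results from one identity with four non-positive terms. The same identity covers every order statistic for $-1/2\le c\le 0$, which those authors had conjectured. The proof is self-contained and does not assume a differentiable density. Two examples show that the statement fails for the maximum for every other real $c$ and every sample size $n\ge2$.

Categories and Subject Descriptors: G.3 [**Mathematics of Computing**]: Probability and Statistics

General Terms: Theory

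Additional Key Words and Phrases: order statistics, T-concave, log-concave, hazard rate, transformed density rejection

## 1. INTRODUCTION

Let $X_{(1)}\le\dots\le X_{(n)}$ be the ordered values of an iid sample with density $f$ and cumulative distribution function (CDF) $F$. With a normalizing constant $k$, the density of $X_{(i)}$ is

$$g=k\,f\,F^{\alpha}(1-F)^{\beta},\qquad \alpha=i-1,\quad \beta=n-i. \tag{1}$$

If a suitable transformation $T_c$ makes $g$ concave, then transformed density rejection ([Gilks and Wild 1992] and [Hörmann 1995]) generates $X_{(i)}$ without the rest of the sample. It is therefore useful to know when $g$ inherits $T_c$-concavity from $f$.

The main result of Hörmann and Derflinger [2002] answers this question in two parts. Their Theorem 3 treats all order statistics in the log-concave case $c=0$ (see also [Huang and Ghosh 1982]). Their Theorem 4, the harder part, treats the maximum and minimum for $-1/2\le c\le0$ and states that this range cannot be enlarged. Its proof rests on three lemmas and does not extend to the other order statistics, for which the authors leave the assertion as a conjecture. We know of no later proof of Theorem 4 and no proof of the conjecture.

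Our approach is to work with the logarithmic derivative of $g$, which turns the product (1) into a sum. Substituting this sum into the condition for $T_c$-concavity gives four terms. Two are non-positive by assumption, and the other two by a known bound on $f'/f$, which we prove with one integration.

Section 2 states the condition for $T_c$-concavity. Section 3 proves the theorem, and Section 4 compares the proof with earlier arguments.

## 2. T-CONCAVE DENSITIES

Put $T_0(y)=\log y$ and $T_c(y)=\operatorname{sgn}(c)\,y^c$ for $c\ne0$. A density $f$ is **$T_c$-concave** if it is positive on an open interval $I$ that carries all the mass, and $T_c(f)$ is concave on $I$. All functions below are considered on $I$, where $0<F<1$.

Write $s=f'/f$. The derivative of $T_c(f)$ is a positive constant times $f^cs$, and $(f^cs)'=f^c(s'+cs^2)$. Hence

$$f\text{ is }T_c\text{-concave}\iff f^cs\text{ is non-increasing}\iff s'+cs^2\le0. \tag{2}$$

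For densities with corners, read $f'$ as the right derivative and $s'$ as the Stieltjes measure $ds$. Then (2) holds whenever $\log f$ is an indefinite integral of a right-continuous function $s$ of locally bounded variation, because the product rule gives $d(f^cs)=f^c(ds+cs^2dx)$. Every $T_c$-concave density is of this kind, since a concave function is locally Lipschitz and has a monotone, right-continuous right derivative. The corresponding $g$ is also of this kind, since $g'/g$ differs from $s$ by a locally Lipschitz function. With this reading the calculations below apply without change.

## 3. T-CONCAVITY OF ORDER STATISTICS

We denote the reversed hazard rate and the hazard rate by

$$a=\frac fF,\qquad b=\frac f{1-F}.$$

One lemma is needed. Both the bound and the integration used to prove it are known; see [Laha and Wellner 2017].

LEMMA 1. *If $f$ is a $T_c$-concave density with $c>-1$, then $-b\le(1+c)s\le a$.*

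PROOF. Fix $x\in I$. We have $(f^{1+c})'=(1+c)(f^cs)f$, and $f^cs$ is non-increasing. Integrating from $x$ to any $t\in I$, on either side of $x$, gives

$$0<f(t)^{1+c}\le f(x)^{1+c}+(1+c)f(x)^cs(x)\bigl(F(t)-F(x)\bigr).$$

Divide by $f(x)^c$. Letting $F(t)\to0$ gives the upper bound, and letting $F(t)\to1$ gives the lower bound. □

THEOREM 2. *Let $-1/2\le c\le0$. Every order statistic of an iid sample from a $T_c$-concave density has a $T_c$-concave density.*

*For every other real $c$ and every $n\ge2$, there is a $T_c$-concave density for which this fails for the maximum, and one for which it fails for the minimum.*

PROOF. By (1), the logarithmic derivative of $g$ is $\sigma=s+\alpha a-\beta b$. Since $a'=a(s-a)$ and $b'=b(s+b)$, we have

$$\sigma'+c\sigma^2=(s'+cs^2)+c(\alpha a-\beta b)^2-\alpha a\bigl[a-(1+2c)s\bigr]-\beta b\bigl[b+(1+2c)s\bigr]. \tag{3}$$

The first term is non-positive by (2), and the second because $c\le0$. As $0\le1+2c\le1+c$, the number $(1+2c)s$ lies between $0$ and $(1+c)s$. By Lemma 1 it therefore lies in $[-b,a]$, so both square brackets are non-negative. Thus $\sigma'+c\sigma^2\le0$, and $g$ is $T_c$-concave by (2).

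For the second assertion we give examples for the maximum, where $\alpha=n-1\ge1$ and $\beta=0$. Their mirror images serve for the minimum.

If $c>0$, take $f(x)\propto x^{1/c}$ on $(0,1)$. Then $f^c$ is linear, but $g^c\propto x^{1+\alpha(1+c)}$ is strictly convex.

If $c<-1/2$, take the $T_c$-concave density $f(x)\propto\max(1,1+mx)^{1/c}$ on $(-1,1)$, with $m>0$. On $(0,1)$ it is smooth and $s'+cs^2=0$. As $x\downarrow0$ we have $s\to m/c$ and $a\to1$, so the right-hand side of (3) tends to

$$c\alpha^2-\alpha+\alpha m\,\frac{1+2c}{c}.$$

This is positive for large $m$, and then $g$ is not $T_c$-concave. □

## 4. COMPARISON OF PROOFS

**Maximum and minimum.** Hörmann and Derflinger [2002] use the local concavity $lc_f$, which in our notation is $-s'/s^2$. Thus (2) is their condition $lc_f\ge c$ with the denominator cleared. After bounding $lc_F$ (their Lemma 1), they use product and power rules for local concavity (their Lemma 2) and eliminate $F$. This leaves a rational function with a pole, which they bound by studying its derivative and its limits (their Lemma 5). Identity (3) replaces everything after the first of these steps. It needs no division by $f'$ or $g'$, and it explains the two ends of the range through the signs of $c$ and $1+2c$.

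**Other order statistics.** The factors $F^\alpha$ and $(1-F)^\beta$ interact in (3) only through the term $c(\alpha a-\beta b)^2$, whose sign is evident. This is why the conjectured case needs no further argument. For $c=0$ that term vanishes, and (3) becomes the differential form of the familiar proof, also given by Hörmann and Derflinger, that $\log g$ is a sum of concave functions. We claim nothing new for this special case. The simplification is that the whole range now follows in the same way.

**The lemma.** Lemma 1 expresses the $T_{c/(1+c)}$-concavity of $F$ and $1-F$. This follows from the work of Borell [1975], and for $-1<c\le0$ it is the content of Lemma 1 of Hörmann and Derflinger. The two-sided inequality appears in [Dümbgen et al. 2017] for $c=0$ and in [Laha and Wellner 2017] in general. Our proof is the calculus argument of Laha and Wellner, who follow Bagnoli and Bergstrom [2005], arranged to give both bounds at once. It needs neither a case distinction at the mode nor an approximation at the boundary of the support.

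**The endpoint $c=-1/2$.** For smooth $f$, the expression $s'-s^2/2$ is the Schwarzian derivative of $F$. At this endpoint (3) is the classical chain rule for the Schwarzian derivative, applied to a beta CDF composed with $F$. The preservation of a negative Schwarzian derivative under composition is well known from [Singer 1978], and it suggested the calculation for general $c$.

## 5. CONCLUSION

One integration and one identity show that all order statistics of an iid sample inherit $T_c$-concavity for $-1/2\le c\le0$. In particular, transformed density rejection with $c=-1/2$ is valid for any order statistic of any $T_{-1/2}$-concave density. This includes the Cauchy distribution and, more generally, Student's $t$-distribution with at least one degree of freedom.
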